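# Sharp Covariance Thresholds for Stable Online Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The COCO-LQ controller of Qu, Shi, Lale, Anandkumar and Wierman stabilizes a linear time-varying (LTV) system if the stationary state covariance of every frozen model can be held below $W/(1-\alpha)$, where $W$ is the noise covariance and $\alpha<1/2$. We determine how far a covariance guarantee can be pushed. For frozen models, $1/2$ cannot be improved. We therefore assume instead that some offline feedback holds the covariance of the actual time-varying system below $W/(1-\alpha)$. Under this assumption we find the exact threshold $\alpha_H$, in the worst case over dimensions, for online controllers that see $H$ system matrices exactly, including the current one. Below $\alpha_H$, an explicit linear controller is exponentially stabilizing. At or above it, a two-mode system of dimension $H+1$ defeats every controller, including nonlinear and randomized ones. The threshold and the optimal decay rate are given by two linear matrix inequalities of size $H+1$. We prove
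$$\alpha_1=\frac34,\qquad \alpha_2=\frac{23+\sqrt{17}}{32},\qquad 2.48H+1<\frac1{1-\alpha_H}<2.59H+4 .$$

## 1. Introduction

Many controlled systems change while they run. In a power grid with renewable generation, for example, the operator may know the present dynamics and have a short forecast, but little more. A controller that is good for each model separately can then destabilize the system.

Qu et al. (2021) addressed this difficulty with a covariance constraint. Their algorithm, COCO-LQ, freezes the current model and computes the cheapest feedback whose stationary covariance is at most $W/(1-\alpha)$. They prove input-to-state stability (ISS) when this program is always feasible and $\alpha<1/2$. They use predictions to restore feasibility when it fails, and they ask how the bound on $\alpha$ can be relaxed.

A large $\alpha$ can cause failure for two reasons. The frozen models may misrepresent the system, so that it cannot be stabilized at all. Or the system may be well controlled in hindsight, but only with information that arrives too late. The first is a weakness of the hypothesis. The second limits every online algorithm, and leads to our question:

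> *If an offline controller can keep the state covariance below $W/(1-\alpha)$, for which $\alpha$ can an online controller with a window of $H$ models guarantee stability?*

**Contributions.** We answer this question exactly for every $H$, for exact predictions and in the worst case over dimensions.

The main technical result is a dichotomy. Given $H$, $\alpha$ and a rate $\rho$, we write down two linear matrix inequalities (LMIs) that involve neither the system matrices nor their dimension. A solution supplies the coefficients of a linear online controller with rate $\rho$ (Theorem 1). If there is no solution, the dual variables supply a single-input, two-mode system on which no online controller beats rate $\rho$ (Theorem 2). Thus a delay line with hidden signs is a worst case among all LTV systems that satisfy the offline covariance bound.

We then evaluate the threshold (Theorem 3). It is $3/4$ without predictions and $(23+\sqrt{17})/32$ with one predicted model. As $\alpha\to1$, the shortest sufficient window is about $0.4/(1-\alpha)$, with the constant determined to within 5%. On the same class of systems, the guarantee of the predictive version of COCO-LQ requires a window of order $\frac1{1-\alpha}\log\frac1{1-\alpha}$ (Proposition 1).

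**Related work.** The closest work is Qu et al. (2021), which builds on the semidefinite formulation and the sequential strong stability of Cohen et al. (2018). We group the other relevant work by topic.

*Predictive control.* Lin et al. (2021) prove ISS and regret bounds for predictive control of uniformly controllable LTV systems with a sufficiently long window. Grüne (2009) and Köhler et al. (2021) derive stabilizing horizons for model predictive control from bounds on the cost-to-go. These results analyze particular schemes. Our hypothesis bounds the covariance, and our lower bound covers all controllers.

*Switched systems.* For a given switched system, Essick et al. (2012) characterize stabilization by linear controllers with mode preview through a nested sequence of semidefinite programs. Alves Lima et al. (2026) show that memory is unnecessary for stabilizing a given finite family of modes. In our setting no family of modes is given, and one program of fixed size decides the question for the whole class.

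*Techniques.* Random coefficients are a classical obstruction to stabilization (Athans et al., 1977), and Minasyan et al. (2022, Theorem F.3) use random input signs for a lower bound in online LTV control. Dimension-free semidefinite certificates appear in optimization (Drori and Teboulle, 2014; Lessard et al., 2016) and in the analysis of finite-horizon LQR (Couthures et al., 2026). Our controller is motivated by the use of multipliers for nonanticipativity constraints (Rockafellar and Wets, 1976).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X\bullet Y=\operatorname{Tr}(X^\top Y)$, and $B^\dagger$ for the pseudoinverse. Coordinates and basis vectors $e_j$ are numbered from $0$. Throughout, $\alpha\in(0,1)$ and
$$\gamma=\frac1{1-\alpha},\qquad \beta=\gamma-1=\frac{\alpha}{1-\alpha}.$$

## 2. Model & Background

The system is
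$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\ge0,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^p$. An *$H$-window controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$, the pairs $(A_s,B_s)$ with $s\le t+H-1$, and a private random seed. The case $H=1$ is the setting without predictions.

**Definition 1 (Admissibility).** Fix $W\succ0$. A sequence $(A_t,B_t)$ is *$\alpha$-admissible* if there are gains $K_t$ such that, with $M_t=A_t+B_tK_t$, the recursion
$$\Sigma_0=W,\qquad \Sigma_{t+1}=M_t\Sigma_tM_t^\top+W \tag{1}$$
satisfies $\Sigma_t\preceq\gamma W$ for all $t$. It is *$(\alpha,\kappa)$-admissible* if the gains can also be chosen with $\|K_tW^{1/2}\|\le\kappa$.

The gains may depend on the entire sequence, and the online controller sees neither $K_t$ nor $\Sigma_t$. We assume no controllability and no bound on the rate of variation. After replacing $x$ by $W^{-1/2}x$, we take $W=I$ unless stated otherwise.

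**Stability.** A controller has *rate $\rho$* on a class of sequences if there is a constant $C$ such that
$$\|x_t\|^2\le C\Big(\rho^{2t}\|x_0\|^2+\sum_{s<t}\rho^{2(t-1-s)}\|w_s\|^2\Big) \tag{2}$$
for all sequences in the class, initial states, disturbances and times. For $\rho<1$ this gives exponential ISS. Since controllers may have memory, time is counted from the moment the controller starts.

**Cost.** For independent $w_t\sim\mathcal N(0,W)$, the cost is the limit superior of the time averages of $\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]$, where $Q,R\succ0$.

## 3. Two Direct Approaches

The first approach is to keep the hypothesis of COCO-LQ and increase $\alpha$. Its program is feasible at time $t$ exactly when some $K_t$ and $\bar\Sigma_t\succeq0$ satisfy
$$M_t\bar\Sigma_tM_t^\top+I\preceq\bar\Sigma_t\preceq\gamma I. \tag{3}$$
This is the frozen version of (1). A variant of Example 1 of Qu et al. (2021) shows that (3) gives no guarantee once $\alpha\ge1/2$.

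**Example 1.** Let $d=2$ and $B_t=0$, and let $A_t$ alternate between $\sqrt\beta\,e_1e_0^\top$ and $\sqrt\beta\,e_0e_1^\top$. Then (3) holds with $\bar\Sigma_t$ alternating between $\operatorname{diag}(1,\gamma)$ and $\operatorname{diag}(\gamma,1)$. From $x_0=e_0$ and without noise, $\|x_t\|^2=\beta^t$. If $\alpha\ge1/2$, this does not decay under any controller.

Definition 1 excludes such systems by bounding the actual covariance. At a given $\alpha$ it is a different hypothesis from (3). However, (3) implies $\|M_t\|^2\le\beta$, so a sequence that satisfies (3) with $\alpha<1/2$ is admissible at level $\alpha/(1-\alpha)$.

The second approach is COCO-LQ-Prediction. It merges $H$ steps into one and imposes (3) on the merged system, with a parameter $\alpha'<1/2$.

**Proposition 1.** *There is a parameter $\alpha'<1/2$ for which the merged program is feasible on every $\alpha$-admissible sequence if and only if $\alpha^H<(1-\alpha)/2$.*

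*Proof.* We have $M_t\Sigma_tM_t^\top=\Sigma_{t+1}-I\preceq\alpha\Sigma_{t+1}$. Hence $\|M_{t+H-1}\cdots M_t\|^2\le\gamma\alpha^H$. This product is a closed-loop matrix of the merged system. If $\alpha'=\gamma\alpha^H<1/2$, it satisfies (3) at level $\alpha'$ with $\bar\Sigma=I/(1-\alpha')$.

Conversely, the scalar sequence with $B_t=0$, $A_0=\sqrt\beta$ and $A_t=\sqrt\alpha$ for $t\ge1$ is $\alpha$-admissible. Its first merged coefficient has square $\gamma\alpha^H$, so feasibility requires $\alpha'\ge\gamma\alpha^H$. ∎

This guarantee reaches $\alpha<1/3$ for $H=1$ and $\alpha<1/2$ for $H=2$. As $\alpha\to1$, it needs $H\sim\gamma\ln\gamma$.

## 4. Main Result

Section 4.1 introduces the LMIs and the controller. Section 4.2 gives the stability guarantee, Section 4.3 gives the matching lower bound, and Section 4.4 evaluates the threshold. The longer proofs are in the appendices.

### 4.1 Layered Costate Control

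Define $E,F\in\mathbb R^{H\times(H+1)}$ by
$$(E\delta)_j=\delta_0+\dots+\delta_j,\qquad (F\delta)_j=\delta_0+\dots+\delta_{j+1},\qquad 0\le j\le H-1 .$$

**Definition 2 (Certificate).** Let $\rho>0$. An *$(H,\alpha,\rho)$-certificate* consists of a symmetric $P\in\mathbb R^{H\times H}$ and a symmetric $G\in\mathbb R^{(H+1)\times(H+1)}$ with zero diagonal such that
$$L(\sigma):=\sigma\rho^2F^\top PF-(\sigma-1)E^\top PE-G\succ0\qquad\text{for }\sigma=1\text{ and }\sigma=\gamma. \tag{4}$$

The controller splits the state into $H$ layers. The input $v_t^j$ of layer $j$ is fixed when $(A_{t+j},B_{t+j})$ enters the window. The vectors $\lambda_t^j$ transfer state between adjacent layers. The vectors $q_t^0,q_t^1,\dots$ are successive estimates of the costate at time $t$.

**Algorithm 1: Layered Costate Control**

*Parameters:* an $(H,\alpha,\rho)$-certificate and $\eta>0$.

*Conventions:* $q_t^{-1}=\lambda_t^0=0$ and $\lambda_t^H=w_{t-1}$, where $w_{-1}=x_0$. Set $q_t^j,h_t^j,\lambda_t^j$ to zero when $t+j<H$, and set $v_t^j$ to zero when $t+j<H-1$.

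For each round $n=0,1,2,\dots$:

1. **Receive** $x_n$ and $(A_t,B_t)$ for $n\le t\le n+H-1$. Recover $w_{n-1}$ from the dynamics.
2. **Solve** the following equations jointly for the $H$ pairs $(t,j)=(n,H-1),(n+1,H-2),\dots,(n+H-1,0)$. The unknowns are $q_{t+1}^j$, $h_{t+1}^j$, $v_t^j$ and, for $j\le H-2$, $\lambda_t^{j+1}$.
$$h_{t+1}^j+\lambda_{t+1}^j=A_t(h_t^j+\lambda_t^{j+1})+B_tv_t^j, \tag{5a}$$
$$h_{t+1}^j=\sum_{i=0}^jG_{i,j+1}\,(q_{t+1}^i-q_{t+1}^{i-1}), \tag{5b}$$
$$\eta\,v_t^j=-\rho^{-2}B_t^\top q_{t+1}^j, \tag{5c}$$
$$\eta\,\lambda_t^{j+1}=q_t^{j+1}-\rho^{-2}A_t^\top q_{t+1}^j\qquad(j\le H-2). \tag{5d}$$
3. **Play** $u_n=\sum_{j=0}^{H-1}v_n^j$.

After (5b)–(5d) are substituted into (5a), each round is one block tridiagonal linear system of size $Hd$. The LMIs are solved only once, before any system matrix is seen.

### 4.2 Stability

**Theorem 1.** *Fix an $(H,\alpha,\rho)$-certificate and $\kappa<\infty$. There are $\eta,C>0$, depending only on $H,\alpha,\rho,\kappa$ and the certificate, with the following property. On every $(\alpha,\kappa)$-admissible sequence, in any dimensions $d,p$, each round of Algorithm 1 has a unique solution, and*
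$$\|x_t\|^2+\|u_t\|^2\le C\Big(\rho^{2t}\|x_0\|^2+\sum_{s<t}\rho^{2(t-1-s)}\|w_s\|^2\Big). \tag{6}$$
*Combined with a preliminary feedback, Algorithm 1 satisfies the state bound (2) on all $\alpha$-admissible sequences, with no assumption on the gains.*

The proof is in Appendix A, and the idea is as follows. If the system matrices were random, the revisions of a conditionally expected costate would be orthogonal on average. A quadratic form $G$ with zero diagonal would then have mean zero. Against an adversary these cross terms remain, and (5b) is chosen to cancel them along every trajectory.

For $\rho<1$, (6) bounds the average cost by $Cd\max(\|Q\|,\|R\|)/(1-\rho^2)$. Even a controller that knows all future matrices pays at least $\operatorname{Tr}Q\ge d\lambda_{\min}(Q)$. So on $(\alpha,\kappa)$-admissible sequences the cost is within a dimension-free factor of the offline optimum.

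For $H=1$, Algorithm 1 is a regularized one-step least squares rule. The unregularized rule has a short analysis, and it gives ISS from every initial time.

**Proposition 2.** *Let $\alpha<3/4$ and $\rho=\sqrt\gamma/2<1$. On every $\alpha$-admissible sequence, the feedback $u_t=-B_t^\dagger A_tx_t$ satisfies, for all $t>t_0$,*
$$\|x_t\|\le\sqrt\gamma\Big(\rho^{t-t_0}\|x_{t_0}\|+\frac1{1-\rho}\sup_{t_0\le s<t}\|w_s\|\Big).$$

*Proof.* Let $\|x\|_t^2=x^\top\Sigma_t^{-1}x$. The next state before noise is $y=(I-B_tB_t^\dagger)M_tx_t$. Put $a=y^\top(\Sigma_{t+1}-I)y$. Since $y$ is an orthogonal projection of $M_tx_t$, Cauchy–Schwarz and (1) give
$$\|y\|^2=y^\top M_tx_t\le\sqrt a\,\|x_t\|_t .$$
As in the proof of Kantorovich's inequality, bounding $1/\sigma$ by its chord on $[1,\gamma]$ gives $\Sigma_{t+1}^{-1}\preceq I-(\Sigma_{t+1}-I)/\gamma$. Therefore
$$\|y\|_{t+1}^2\le\sqrt a\,\|x_t\|_t-\frac a\gamma\le\frac\gamma4\|x_t\|_t^2 .$$
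Hence $\|x_{t+1}\|_{t+1}\le\rho\|x_t\|_t+\|w_t\|$. Iterate, and use $\|x\|_t\le\|x\|\le\sqrt\gamma\|x\|_t$. ∎

### 4.3 Infeasibility and the Lower Bound

When (4) has no solution, no other design can do better.

**Theorem 2.** *Suppose there is no $(H,\alpha,\rho)$-certificate. Then there are $A^+,A^-\in\mathbb R^{(H+1)\times(H+1)}$, $B\in\mathbb R^{H+1}$ and $\kappa<\infty$ such that every sequence with $A_t\in\{A^+,A^-\}$ and $B_t=B$ is $(\alpha,\kappa)$-admissible. Moreover, for every $H$-window controller started at $x_0=e_0$:*

1. *If $w_t=0$, there is a fixed sequence of this form with $\mathbb E\|x_t\|^2\ge\rho^{2t}$ for all $t$.*
2. *If the $w_t$ are independent $\mathcal N(0,I)$, there is a fixed sequence of this form with $\mathbb E\|x_t\|^2\ge\sum_{s=0}^t\rho^{2s}$ for all $t$.*

Padding with zero blocks extends the result to every $d\ge H+1$. In those dimensions, Theorems 1 and 2 show that the infimum of the achievable rates is the infimum of the $\rho$ that admit a certificate.

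The construction starts from the dual of (4).

**Lemma 1.** *There is no $(H,\alpha,\rho)$-certificate if and only if there are a nonzero diagonal matrix $D$ and a symmetric matrix $\Pi$ with*
$$0\preceq\Pi\preceq\beta D,\qquad E\Pi E^\top=\rho^2F(\Pi+D)F^\top. \tag{7}$$

*Proof.* As $(P,G)$ varies, the pairs $(L(1),L(\gamma))$ form a linear subspace. By separation, it misses the open cone of positive definite pairs exactly when some $X_1,X_\gamma\succeq0$, not both zero, satisfy $X_1\bullet L(1)+X_\gamma\bullet L(\gamma)=0$ for all $(P,G)$. The coefficient of $G$ vanishes exactly when $D=X_1+X_\gamma$ is diagonal. With $\Pi=\beta X_\gamma$, the coefficient of $P$ vanishes exactly when the equality in (7) holds. ∎

In Appendix B, $D$ becomes the noise covariance of a delay line, and $\Pi+D$ bounds its offline state covariance. Each input reaches the end of the line with a sign that was just outside the window when the input was chosen. The offline gains need only a window of $H+1$.

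### 4.4 The Threshold and the Value of Predictions

Let $\alpha_H$ be the supremum of the $\alpha$ for which an $(H,\alpha,1)$-certificate exists.

**Theorem 3.** *Let $H\ge1$.*

1. *If $\alpha<\alpha_H$, a linear $H$-window controller has a rate $\rho<1$ on all $\alpha$-admissible sequences, in every dimension.*
2. *If $\alpha\ge\alpha_H$ and $d\ge H+1$, then for every $H$-window controller there is an $\alpha$-admissible sequence on which it fails to be ISS. There is also one on which its average cost is infinite.*
3. *We have $\alpha_1=3/4$, $\alpha_2=(23+\sqrt{17})/32$, and*
$$2.48H+1<\frac1{1-\alpha_H}\le\frac{H+3/2}{2\ln2-1}<2.59H+4 .$$

The proof is in Appendix C.

## 5. Examples

### 5.1 A Critical Switching System

Let $H=1$, $W=\operatorname{diag}(2,1)$, and
$$A_t=\begin{bmatrix}1&s_t\\0&0\end{bmatrix},\qquad B_t=\begin{bmatrix}0\\1\end{bmatrix},\qquad s_t\in\{\pm1\}.$$
The offline feedback $u_t=-\frac12s_{t+1}(x_{t,0}+s_tx_{t,1})$ gives, by induction,
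$$\Sigma_t\preceq\begin{bmatrix}6&-2s_t\\-2s_t&2\end{bmatrix}\preceq4W .$$
So every sign sequence is $\frac34$-admissible. An online controller must determine $x_{t,1}$ before it sees $s_t$. Without noise and from $x_0=e_0$, choosing $s_t$ with $s_tx_{t,1}\ge0$ keeps $x_{t,0}\ge1$ forever.

Now insert $H-1$ steps with $(A,B)=(I,0)$ after each step of this system. The covariance bound becomes $4HW$, and the next sign lies outside a window of length $H$. Thus the window must grow linearly in $1/(1-\alpha)$ even when $d=2$.

### 5.2 Window Lengths

The table compares the window required by Proposition 1 with the shortest window for any controller. The last row follows from Theorem 3 and, for $\alpha=0.9$, from Lemma 4 below.

| $\alpha$ | 0.7 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|
| Guarantee of COCO-LQ-Prediction | 6 | 11 | 29 | 528 |
| Optimal window | 1 | 2 | 4 | 38 to 40 |

## 6. Conclusion

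Under an offline covariance bound, the worst-case limit of online stabilization is decided by two LMIs whose size depends only on the window. Their solutions give controllers, and their dual solutions give systems that defeat every controller.

Several questions remain. For $H\ge3$ we characterize $\alpha_H$ exactly but have no closed form, and we only place the asymptotic growth of $1/(1-\alpha_H)$ between $2.48H$ and $2.59H$. We do not determine the threshold in dimensions $2\le d\le H$. We have also not optimized the constant in (6), which governs the cost near the threshold.

## Appendix A. Proof of Theorem 1

We first prove a dissipation inequality for any solution of (5). Its storage function need not be nonnegative, so we apply it to a sequence whose future matrices are set to zero. This gives both solvability and the bound (6).

### A.1 A dissipation inequality

Fix an $(\alpha,\kappa)$-admissible sequence and any solution of rounds $0,\dots,T$. The pair $(t,j)$ belongs to round $t+j-H+1$. When this number is negative, all its equations read $0=0$. Hence (5) holds for $0\le t\le T$ and all $j$. Summing (5a) over $j$ and using induction on $t$ gives
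$$x_t=\sum_{j=0}^{H-1}(h_t^j+\lambda_t^{j+1}). \tag{8}$$

Put $q_t^H=\rho^{-2}A_t^\top q_{t+1}^{H-1}$ and $\delta_t^j=q_t^j-q_t^{j-1}$ for $0\le j\le H$. Define
$$\Delta_t=[\delta_t^0,\dots,\delta_t^H],\qquad Z_t=[q_t^0,\dots,q_t^{H-1}],\qquad Y_t=[h_t^0,\dots,h_t^{H-1}],$$
$$\Lambda_t=[\lambda_t^1,\dots,\lambda_t^{H-1},0],\qquad V_t=[v_t^0,\dots,v_t^{H-1}],\qquad \xi_t^2=\|\Lambda_t\|_F^2+\|V_t\|_F^2 .$$
Then $Z_t=\Delta_tE^\top$ and $[q_t^1,\dots,q_t^H]=\Delta_tF^\top$. The storage function is $\Psi_t=2J_t-U_t$, where
$$J_t=\sum_{j=0}^{H-1}\langle q_t^j,h_t^j+\lambda_t^j\rangle,\qquad U_t=\operatorname{Tr}\big(PZ_t^\top(\Sigma_t-I)Z_t\big).$$
Since $L$ is affine in $\sigma$, there is $\varepsilon>0$ with $L(\sigma)\succeq\varepsilon I$ on $[1,\gamma]$.

**Lemma 2.** *If $\eta$ is sufficiently small in terms of $H,\alpha,\rho,\kappa,P,G$, then for $0\le t\le T$,*
$$\Psi_t-\rho^{-2}\Psi_{t+1}\ge\frac\varepsilon2\|\Delta_t\|_F^2+\eta\xi_t^2-\frac{4(H+1)}\varepsilon\|w_{t-1}\|^2 .$$

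*Proof.* We omit the subscript $t$. Equations (5c) and (5d) and the definition of $q^H$ say that
$$\rho^{-2}A^\top Z_{t+1}=\Delta F^\top-\eta\Lambda,\qquad \rho^{-2}B^\top Z_{t+1}=-\eta V. \tag{9}$$
Pair (5a) with $\rho^{-2}q_{t+1}^j$, sum over $j$, and use (9). This gives
$$\rho^{-2}J_{t+1}=\sum_{j=0}^{H-1}\langle q^{j+1},h^j+\lambda^{j+1}\rangle-\eta\,\Lambda\bullet Y-\eta\xi^2 .$$
By (5b), and because $G$ is symmetric with zero diagonal,
$$\sum_{j=0}^{H-1}\langle\delta^{j+1},h^j\rangle=\sum_{i<l}G_{il}\langle\delta^i,\delta^l\rangle=\tfrac12\operatorname{Tr}(\Delta G\Delta^\top).$$
The terms $\langle q^j,\lambda^j\rangle$ with $1\le j\le H-1$ cancel in the difference, so
$$2(J_t-\rho^{-2}J_{t+1})=-\operatorname{Tr}(\Delta G\Delta^\top)+2\eta\xi^2+2\eta\,\Lambda\bullet Y-2\langle q^H,w_{t-1}\rangle. \tag{10}$$

Next put $N=\Lambda+K^\top V$. By (9), $\rho^{-2}M^\top Z_{t+1}=\Delta F^\top-\eta N$. Since $\Sigma_{t+1}-I=M\Sigma M^\top$,
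$$\rho^{-2}U_{t+1}=\rho^2\operatorname{Tr}\big(P(\Delta F^\top-\eta N)^\top\Sigma(\Delta F^\top-\eta N)\big). \tag{11}$$
Let $o_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_i\in[1,\gamma]$. Combining (10), (11) and $Z=\Delta E^\top$ yields
$$\Psi_t-\rho^{-2}\Psi_{t+1}=\sum_i(\Delta^\top o_i)^\top L(\sigma_i)(\Delta^\top o_i)+2\eta\xi^2-2\langle q^H,w_{t-1}\rangle+\mathcal E,$$
where
$$\mathcal E=2\eta\,\Lambda\bullet Y-2\eta\rho^2\operatorname{Tr}(PN^\top\Sigma\Delta F^\top)+\eta^2\rho^2\operatorname{Tr}(PN^\top\Sigma N).$$

The sum over $i$ is at least $\varepsilon\|\Delta\|_F^2$. We have $\|Y\|_F\le\|G\|_F\|\Delta\|_F$, $\|N\|_F\le(1+\kappa)\xi$ and $\|\Sigma\|\le\gamma$. So, for a constant $c$ depending only on the listed parameters,
$$|\mathcal E|\le c\eta\xi\|\Delta\|_F+c\eta^2\xi^2\le\frac\varepsilon4\|\Delta\|_F^2+\Big(\frac{c^2}\varepsilon+c\Big)\eta^2\xi^2 .$$
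Choose $\eta$ with $\eta(c^2/\varepsilon+c)\le1$. Finally, $\|q^H\|\le\sqrt{H+1}\,\|\Delta\|_F$ gives
$$2|\langle q^H,w_{t-1}\rangle|\le\frac\varepsilon4\|\Delta\|_F^2+\frac{4(H+1)}\varepsilon\|w_{t-1}\|^2 .$$
These estimates prove the lemma. ∎

*Truncating* a sequence at $T$ means replacing $A_t,B_t,K_t$ by zero for $t\ge T$. This preserves $(\alpha,\kappa)$-admissibility. For a truncated sequence, $J_{T+1}=0$ by (5a), and $U_{T+1}=0$ because $\Sigma_{T+1}=I$. Also $\Psi_0=0$ because $Z_0=0$. Multiplying Lemma 2 by $\rho^{-2t}$ and summing, we find that every solution of rounds $0,\dots,T$ satisfies
$$\sum_{t=0}^T\rho^{-2t}\Big(\frac\varepsilon2\|\Delta_t\|_F^2+\eta\xi_t^2\Big)\le\frac{4(H+1)}\varepsilon\sum_{t=0}^T\rho^{-2t}\|w_{t-1}\|^2. \tag{12}$$

### A.2 Every round has a unique solution

Since $F(e_0-e_1)=0$, evaluating $L(1)\succ0$ on $e_0-e_1$ gives $G_{01}>0$. Decrease $\eta$ if necessary so that $\eta|G_{ij}|<1$ for all $i,j$.

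Consider rounds $0,\dots,T$ for the sequence truncated at $T$. Eliminating $h,v,\lambda$ by (5b)–(5d) leaves a square linear system in the $q$'s. It is block lower triangular, with one diagonal block per round. We show that its kernel is trivial.

Take a solution with $w_{-1}=\dots=w_{T-1}=0$. By (12), $q_t^j=0$ for $t\le T$. For an unknown $q_t^j$ with $t>T$, equation (5a) reads $h_t^j+\lambda_t^j=0$. For $j=0$ this is $G_{01}q_t^0=0$, so $q_t^0=0$. For $j\ge1$, (5d) gives $\lambda_t^j=q_t^j/\eta$. If $q_t^0,\dots,q_t^{j-1}$ vanish, the equation becomes $(G_{j,j+1}+1/\eta)q_t^j=0$, so $q_t^j=0$.

The system is therefore invertible, and so is each diagonal block. The block of round $n$ depends only on $(A_t,B_t)$ for $n\le t\le n+H-1$. Taking $T=n+H$ shows that it is invertible for the original sequence.

### A.3 The stability bound

Fix $n$. Truncate at $T=n+H$ and set $w_s=0$ for $s\ge n$. Rounds $0,\dots,n$ are unchanged, and hence so are $x_n$ and $u_n$. By (8),
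$$\|x_n\|\le\sqrt H\big(\|G\|_F\|\Delta_n\|_F+\xi_n\big)+\|w_{n-1}\|,\qquad \|u_n\|\le\sqrt H\,\xi_n .$$
Keeping only the term $t=n$ on the left of (12) proves (6).

Now let the sequence be merely $\alpha$-admissible. Substitute $u_t=B_t^\dagger(u_t'-A_tx_t)$. The new system has matrices $A_t'=(I-B_tB_t^\dagger)A_t$ and $B_t'=B_tB_t^\dagger$. The gain $K_t'=B_t'M_t$ produces the same closed loop $M_t$. It satisfies $\|K_t'\|^2\le\beta$, because $M_tM_t^\top\preceq\Sigma_{t+1}-I$. So the new sequence is $(\alpha,\sqrt\beta)$-admissible, and applying (6) to it gives (2). ∎

## Appendix B. Proof of Theorem 2

If $\rho^2\le\alpha$, take $A^\pm=\rho I$ and $B=0$. Then $\Sigma_t\preceq I/(1-\rho^2)\preceq\gamma I$, and both lower bounds are immediate. Assume from now on that $\rho^2>\alpha$.

Take $(D,\Pi)$ from Lemma 1. Let $\Pi'$ be the leading $H\times H$ block of $\Pi$, and define $S\in\mathbb R^{H\times(H+1)}$ by $S\delta=(\delta_0+\delta_1,\delta_2,\dots,\delta_H)$. Taking successive differences of rows and columns turns the equality in (7) into
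$$\Pi'=\rho^2S(\Pi+D)S^\top. \tag{13}$$

**The matrix $D$ is positive definite.** If $D_{jj}=0$, then row $j$ of $\Pi$ vanishes. For $j<H$, the $(j,j)$ entry of (13) then forces $D_{j+1,j+1}=0$. Since $D\ne0$, it follows that $D_{00}>0$, and it suffices to exclude $D_{HH}=0$.

If $D_{HH}=0$, the last column of $\Pi$ vanishes. By (13), each entry $\Pi_{ij}$ with $i<j<H$ is a linear combination of entries above the diagonal in column $j+1$. Downward induction on $j$ shows that $\Pi$ is diagonal. The $(0,0)$ entry of (13) then gives $\Pi_{00}\ge\rho^2(\Pi_{00}+D_{00})$. Together with $\Pi_{00}\le\beta D_{00}$, this gives $\rho^2\le\alpha$, a contradiction.

**The system.** We use the coordinates $y=D^{1/2}x$, in which $W=D$, and write $\omega_t=D^{1/2}w_t$. For signs $s_t\in\{\pm1\}$, define $A^{s_t}$ and $B=e_H$ by
$$\begin{aligned}y_{t+1,0}&=\rho\,(y_{t,0}+s_ty_{t,1})+\omega_{t,0},\\ y_{t+1,j}&=\rho\,y_{t,j+1}+\omega_{t,j}\qquad(1\le j<H),\\ y_{t+1,H}&=u_t+\omega_{t,H}.\end{aligned}$$

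**Admissibility.** Since $\Pi\succeq0$, the Schur complement gives a row vector $\ell$ with
$$\begin{bmatrix}I\\ \ell\end{bmatrix}\Pi'\begin{bmatrix}I\\ \ell\end{bmatrix}^\top\preceq\Pi .$$
Put $M=\rho\begin{bmatrix}I\\ \ell\end{bmatrix}S$ and $\Sigma=\Pi+D$. By (13) and (7), $M\Sigma M^\top+D\preceq\Sigma\preceq\gamma D$.

Let $\Omega_t=\operatorname{diag}(1,s_t,\dots,s_{t+H-1})$ and $K_t=\rho\,s_{t+H}\,\ell S\Omega_t$. Checking each row gives $A^{s_t}+BK_t=\Omega_{t+1}M\Omega_t$. Since $\Omega_tD\Omega_t=D$, induction in (1) gives
$$\Sigma_t\preceq\Omega_t\Sigma\Omega_t\preceq\gamma D .$$
The gains take finitely many values, so they are uniformly bounded.

**No online controller does better.** Fix an $H$-window controller. For $t\ge H$, the coordinate $y_{t,1}$ is $\rho^{H-1}u_{t-H}$ plus past noise. For $t<H$ it consists of past noise alone. The input $u_{t-H}$ depends on no sign after $s_{t-1}$. Hence the joint law of $(y_{t,0},y_{t,1})$ depends only on $s_0,\dots,s_{t-1}$.

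With those signs fixed, the average of $\mathbb E\,y_{t+1,0}^2$ over the two values of $s_t$ is
$$\rho^2\,\mathbb E\,(y_{t,0}^2+y_{t,1}^2)+\mathbb E\,\omega_{t,0}^2 .$$
Choose $s_t$ to attain at least this average. This defines a deterministic sign sequence. Dividing by $D_{00}$, we get along this sequence
$$\mathbb E\,x_{t+1,0}^2\ge\rho^2\,\mathbb E\,x_{t,0}^2+\mathbb E\,w_{t,0}^2 .$$
Both claims follow by induction from $x_{0,0}=1$. ∎

## Appendix C. Proof of Theorem 3

Since $L$ is affine in $\sigma$, a certificate remains valid when $\alpha$ decreases. Since the inequalities are strict, it also remains valid under small changes of $\alpha$ and $\rho$. So an $(H,\alpha,1)$-certificate exists exactly when $\alpha<\alpha_H$, and in that case one exists for some $\rho<1$. Parts 1 and 2 now follow from Theorems 1 and 2.

For part 3, fix $\rho=1$. Write $D=\operatorname{diag}(\mu_0,\dots,\mu_H)$, $m_l=\mu_0+\dots+\mu_l$, and $\hat D=\operatorname{diag}(0,m_1,\dots,m_H)$. Let $\Gamma$ be the lower triangular all-ones matrix of size $H+1$. Its first $H$ rows form $E$, and its last $H$ rows form $F$.

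Both $F\hat DF^\top-E\hat DE^\top$ and $FDF^\top$ have $(i,j)$ entry $m_{\min(i,j)+1}$. So, with $X=\Pi+\hat D$, the equality in (7) becomes $EXE^\top=FXF^\top$. Hence (7) is equivalent to
$$\hat D\preceq X\preceq\hat D+\beta D,\qquad \Gamma X\Gamma^\top\text{ is Toeplitz}. \tag{14}$$

### C.1 Lower bounds on the threshold

**Lemma 3.** *Let $\tau_1=1$, let $\tau_2,\dots,\tau_H$ be real, and put*
$$\nu_k=\sum_{l=k}^H\big[(1+\tau_{H+1-l})^2-\tau_l^2\big].$$
*If $\nu_k>\beta\tau_k^2$ for $1\le k\le H$, then $\alpha<\alpha_H$.*

*Proof.* Suppose (14) holds with $D\ne0$. Let $a=(-1,\tau_1,\dots,\tau_H)$ and $b=(1,1+\tau_H,\dots,1+\tau_1)$. Then
$$\Gamma^{-\top}a=(-1-\tau_1,\ \tau_1-\tau_2,\ \dots,\ \tau_{H-1}-\tau_H,\ \tau_H),$$
and $\Gamma^{-\top}b$ is the negative of this vector in reverse order. A symmetric Toeplitz form is invariant under reversal, so $a^\top Xa=b^\top Xb$. By (14), $b^\top\hat Db\le a^\top(\hat D+\beta D)a$. Collecting the coefficient of each $\mu_k$ gives
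$$\mu_0(\nu_1-\beta)+\sum_{k=1}^H\mu_k(\nu_k-\beta\tau_k^2)\le0 .$$
All the coefficients are positive, and the $\mu_k$ are nonnegative and not all zero. This is a contradiction, so Lemma 1 gives a certificate. ∎

**The case $H=1$.** Here $\nu_1=3$, so the lemma covers all $\beta<3$.

**The case $H=2$.** Take $\tau_2=\tau:=(\sqrt{17}-1)/4$, which satisfies $2\tau^2+\tau=2$. Then $\nu_1=4+2\tau$ and $\nu_2=4-\tau^2=(4+2\tau)\tau^2$. The lemma covers all $\beta<4+2\tau$.

**General $H$.** Take $\beta=2.48H$ and $\varphi(s)=(1-s)(1+0.6s)$. Set $\tau_l=\sqrt{\varphi((l-1)/H)}$ for $1\le l\le H+1$. Then $\nu_k-\beta\tau_k^2=\sum_{l=k}^H\psi_l$, where
$$\psi_l=(1+\tau_{H+1-l})^2-\tau_l^2-\beta(\tau_l^2-\tau_{l+1}^2).$$
The quadratic terms in $l$ cancel, so $\psi_l$ is $2\sqrt{\varphi(1-l/H)}$ plus an affine function of $l$. It is therefore concave in $l$. Its last term is
$$\psi_H=4-\Big(2.48+\frac1H\Big)\Big(1.6-\frac{0.6}H\Big)=0.032-\frac{0.112}H+\frac{0.6}{H^2}>0 .$$
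Since $\varphi$ is decreasing on $[0,1]$, its total sum is
$$\sum_{l=1}^H\psi_l=H+2\sum_{l=1}^H\tau_l-\beta\ge H\Big(2\int_0^1\sqrt{\varphi(s)}\,ds-1.48\Big)>0,$$
where we used
$$\int_0^1\sqrt{\varphi(s)}\,ds=\frac89\sqrt{\frac35}\Big(\arccos\frac14-\frac{\sqrt{15}}{16}\Big)=0.7408\ldots$$

If $\psi_k\ge0$, concavity makes all later terms nonnegative, so the tail sum from $k$ is positive. If $\psi_k<0$, concavity makes all earlier terms negative, so the tail sum is at least the total sum. Lemma 3 therefore applies, and $1/(1-\alpha_H)>2.48H+1$.

### C.2 Upper bounds on the threshold

**Lemma 4.** *Suppose there are numbers $z_0=1$ and $z_1,\dots,z_H\ge0$ with*
$$z_l^2=z_{l-1}^2-\frac{(1+z_{l-1})^2}\gamma\qquad(1\le l\le H). \tag{15}$$
*Then $\alpha\ge\alpha_H$.*

*Proof.* Nonnegativity of (15) gives $\beta z_{l-1}^2\ge1+2z_{l-1}$. Hence $z_{l-1}>0$ and $\beta z_{l-1}>1$. Put $r_0=\mu_0=1/2$, and for $1\le l\le H$ put
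$$f_l=\frac{r_{l-1}}{z_{l-1}},\qquad r_l=\frac{\beta r_{l-1}-f_l}\gamma,\qquad \mu_l=r_{l-1}-r_l .$$
These numbers are positive. They satisfy $1-m_l=r_l$ and $m_l+\beta\mu_l-1=f_l$. Equation (15) is equivalent to $1+\beta z_l^2=(\beta z_{l-1}-1)^2/\gamma$, which gives
$$\frac1{r_l}+\frac1{f_l}=\frac{\beta z_{l-1}^2}{r_{l-1}}-\frac{\beta z_l^2}{r_l}.$$
Summing over $l$ shows that $\sum_{l=1}^H(1/r_l+1/f_l)\le2\beta$. Now set
$$X=\begin{bmatrix}X_{00}&-\frac12\mathbf 1^\top\\-\frac12\mathbf 1&I_H\end{bmatrix},\qquad X_{00}=\sum_{l=1}^H\frac1{4r_l}.$$
The $(i,j)$ entry of $\Gamma X\Gamma^\top$ is $X_{00}-|i-j|/2$, so this matrix is Toeplitz. The lower right blocks of $X-\hat D$ and $\hat D+\beta D-X$ are $\operatorname{diag}(r_l)$ and $\operatorname{diag}(f_l)$. Their Schur complements are, respectively,
$$0\qquad\text{and}\qquad\frac\beta2-\frac14\sum_{l=1}^H\Big(\frac1{r_l}+\frac1{f_l}\Big)\ge0 .$$
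So (14) holds, and Lemma 1 excludes a certificate. ∎

**The case $H=1$.** With $\gamma=4$, (15) gives $z_1=0$. Hence $\alpha_1=3/4$.

**The case $H=2$.** Take $\tau$ as in Section C.1, $\beta=4+2\tau$, $D=\operatorname{diag}(3,1,\tau)$, and
$$\Pi=\begin{bmatrix}\frac{38+9\tau}4&-3-\frac\tau2&-3+\frac\tau2\\-3-\frac\tau2&2+\tau&-\tau\\-3+\frac\tau2&-\tau&2\end{bmatrix},\qquad \beta D-\Pi=\begin{bmatrix}\frac{10+15\tau}4&3+\frac\tau2&3-\frac\tau2\\3+\frac\tau2&2+\tau&\tau\\3-\frac\tau2&\tau&3\tau\end{bmatrix}.$$
Equation (13) consists of the identities
$$2\Pi_{01}+\Pi_{11}+4=0,\qquad \Pi_{01}=\Pi_{02}+\Pi_{12},\qquad \Pi_{11}=\Pi_{22}+\tau,$$
all of which hold. Using $2\tau^2+\tau=2$, we see that $\Pi$ annihilates $(1,1+\tau,2)$ and that $\beta D-\Pi$ annihilates $(-1,1,\tau)$. Both null vectors have a nonzero first coordinate, and both matrices have a positive definite lower right $2\times2$ block. So both matrices are positive semidefinite, and (7) holds. Hence $1/(1-\alpha_2)=5+2\tau=(9+\sqrt{17})/2$, that is, $\alpha_2=(23+\sqrt{17})/32$.

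**General $H$.** Let $\gamma\ge(H+3/2)/(2\ln2-1)$. Suppose the right side of (15) is first negative at step $n\le H$. Put $y_l=z_l^2$ for $l<n$, and put $y_n=0$. The function $g(y)=(1+\sqrt y)^{-2}$ is convex and decreasing on $[0,1]$, with integral $2\ln2-1$. For $1\le l\le n$ we have
$$\gamma(y_{l-1}-y_l)\le\frac1{g(y_{l-1})},$$
with strict inequality at $l=n$. The ratios $\theta_l=g(y_l)/g(y_{l-1})$ are at least $1$ and have product $4$, so $\sum_l(\theta_l-1)\le3$. The trapezoid rule overestimates the integral of a convex function, and thus
$$\gamma(2\ln2-1)<\sum_{l=1}^n\frac{1+\theta_l}2\le H+\frac32 .$$
This contradicts the choice of $\gamma$. Lemma 4 therefore applies, and $1/(1-\alpha_H)\le(H+3/2)/(2\ln2-1)$. ∎
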